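# A Short Proof of the Knowledge-Transfer Bound for Conditional Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Tian and Shen (2026), which bounds the generation error of a conditional diffusion model built on a pre-trained embedding. The original argument imports a long score-approximation theorem and a chaining inequality. We use neither. We replace the smooth factor of the target density by one trigonometric polynomial, whose diffused score is an explicit formula that a small ReLU network evaluates. A union bound then controls estimation, and a size bound controls the last interval of the sampler. The proof recovers the total variation and Kullback–Leibler rates, in expectation and with exponential tails. It also extends the latter rate to every positive degree of smoothness.

## 1 Introduction

Conditional generators are often trained in two stages. An embedding of the conditioning variable is learned from a large source sample. It is then frozen while a generator is fitted to a smaller target sample. Tian and Shen (2026, Theorem 1) quantify this procedure for diffusion models. Suppose the target density has smoothness $r$, and the response and the embedding have total dimension $D$. They bound the expected generation error by

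$$
O\big(n_t^{-r/(D+2r)}\log^{\max(19/2,\;r/2+1)}n_t+\varepsilon_s\big),
$$

where $n_t$ is the target sample size and $\varepsilon_s$ is the source error. The error is measured in total variation (TV) for $r>0$, and by the square root of the Kullback–Leibler (KL) divergence for $r>1$.

The hardest ingredient in such results is the approximation of the score by a network. Oko et al. (2023) expand the initial density in splines and approximate each diffused spline. Fu et al. (2024) treat conditional densities with diffused local Taylor polynomials, and Tian and Shen quote their theorem. For the same density model without transfer, Zhu (2026) simplifies estimation by using finite covers in place of bracketing. Zhu also obtains the KL rate for all $r>0$ for a score trained on the sampling grid, but still quotes the approximation theorem. Cheng et al. (2025) study transfer for conditional diffusion through representation learning.

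Other approaches have been developed for unconditional generation. Stéphanovitch et al. (2025) give a concise proof of Wasserstein rates for tanh networks, based on a separate regularity theorem for the score. Gao and Jiao (2026) use local analyticity and Taylor polynomials on a grid. They cover smoothness up to two on $\mathbb R^d$, and higher smoothness on a cube through a second construction.

The closest precedent for our approximation is Holk et al. (2024), who truncate the eigenfunction expansion of a reflected diffusion on a bounded domain. Miyatake (2026) also uses Fourier truncation under heat flow. The idea of diagonalizing the smoothing is therefore not new. We apply it to the ratio of the density to a Gaussian, where it handles the Ornstein–Uhlenbeck process, the covariates and all times at once.

This paper makes three simplifications.

**1). Score approximation from one formula.** Gaussian smoothing multiplies a Fourier mode by an explicit exponential. Together with Jackson's theorem, this gives the required network without a spatial partition, truncated Gaussian integrals or estimates of score derivatives.

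**2). Estimation from one exponential moment.** We compare the estimator with a network in the class, so that every loss involved is bounded. No truncation of the data, chaining or slicing of the risk is needed.

**3). The last interval from a size bound.** Near time zero we bound the two drifts separately. This removes the continuity estimates for the score and the restriction $r>1$.

The external inputs are Whitney extension, Jackson's theorem, time reversal and Girsanov's formula, all stated in Appendix A.3. We prove Theorem 1 of Tian and Shen and its non-asymptotic form. Two points left implicit in that statement are made explicit, after Assumption 3 and after Theorem 1. Their other theorems are not treated.

Section 2 describes the transfer framework, and Section 3 states the theorem. Section 4 reduces it to three propositions, and Section 5 concludes. The Appendix contains the proofs.

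## 2 Generation accuracy and knowledge transfer

Each task $j\in\{s,t\}$ supplies an i.i.d. sample $\mathcal D_j$ of $n_j$ pairs $(X_j,Z_j)$. The covariate $Z_j=(Z,Z_{j^c})$ has a common block $Z$ and a task-specific block $Z_{j^c}$.

**Assumption 1 (Independence).** The samples $\mathcal D_s$ and $\mathcal D_t$ are independent.

**Shared embedding.** For $h$ in a class $\Theta_h$, write $h_j(z_j)=(h(z),z_{j^c})$. There is an $h^0\in\Theta_h$ such that the law of $X_j$ given $Z_j$ depends only on $h_j^0(Z_j)$. The response $X_t$ lies in $\mathbb R^d$, and the maps $h_t$ take values in $[0,1]^k$. Put $D=d+k$ and $n=n_t$.

**Training.** Given losses $l_j$ and model classes $\Theta_j$, the pair $(\hat\theta_s,\hat h)$ minimizes the empirical source loss over $\Theta_s\times\Theta_h$. Then $\hat\theta$ minimizes the empirical target loss over $\Theta_t$ with $\hat h$ fixed. Minimizers are taken to be measurable. With $\theta_j^0$ the true parameter, the excess risk and the approximation error are

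$$
\rho_j^2(\theta,h)=\mathrm E\big[l_j(X_j,Z_j;\theta,h)-l_j(X_j,Z_j;\theta_j^0,h^0)\big]\ge0,
\qquad
\delta_j(h)=\inf_{\theta\in\Theta_j}\rho_j^2(\theta,h).
$$

**Assumption 2 (Transferability).** There is a constant $c_1>0$ such that, for all $h\in\Theta_h$,

$$
|\delta_t(h)-\delta_t(h^0)|\le c_1|\delta_s(h)-\delta_s(h^0)|.
$$

**Assumption 3 (Source error).** There are constants $c_2,\xi>0$ and a sequence $\varepsilon_s\ge\delta_s(h^0)^{1/2}$ such that $n_s^{1-\xi}\varepsilon_s^2\to\infty$ and

$$
P\big(\rho_s(\hat\theta_s,\hat h)\ge\varepsilon\big)\le\exp(-c_2n_s^{1-\xi}\varepsilon^2)
\qquad\text{for all }\varepsilon\ge\varepsilon_s .
$$

The lower bound on $\varepsilon_s$ says that the source error includes the source approximation error. Tian and Shen do not print it in their Assumption 3. They impose the stronger bound $\varepsilon_s\ge\{2\delta_s(h^0)\}^{1/2}$ in their Theorem 9, from which they deduce their Theorem 1. If it is dropped, everything below holds with $\max\{\varepsilon_s,\delta_s(h^0)^{1/2}\}$ in place of $\varepsilon_s$.

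## 3 Diffusion models

### 3.1 Forward and backward processes

Throughout, $|\cdot|$ is the Euclidean norm and $G\sim N(0,I_d)$ is independent of all other variables.

**Forward process.** Start from $X(0)=X_t$ and let $\mathrm dX(\tau)=-X(\tau)\,\mathrm d\tau+\sqrt2\,\mathrm dW(\tau)$. At a fixed time we may write

$$
X(\tau)=\mu_\tau X(0)+\sigma_\tau G,\qquad \mu_\tau=e^{-\tau},\qquad\sigma_\tau^2=1-e^{-2\tau}.
$$

Let $p_\tau(\cdot\mid y)$ be the density of $X(\tau)$ given $h_t^0(Z_t)=y$. Its score is $\theta^0(x,y,\tau)=\nabla_x\log p_\tau(x\mid y)$.

**Score matching.** For $0<\underline\tau<\overline\tau$, the target loss is

$$
l_t(x,z;\theta,h)=\int_{\underline\tau}^{\overline\tau}
\mathrm E_G\big|\theta(\mu_\tau x+\sigma_\tau G,h_t(z),\tau)+G/\sigma_\tau\big|^2\,\mathrm d\tau .
$$

Differentiating the Gaussian kernel shows that the score is the conditional mean of $-G/\sigma_\tau$ given $(X(\tau),Z_t)$. Hence, as in Vincent (2011),

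$$
\rho_t^2(\theta,h)=\int_{\underline\tau}^{\overline\tau}
\mathrm E\big|\theta(X(\tau),h_t(Z_t),\tau)-\theta^0(X(\tau),h^0_t(Z_t),\tau)\big|^2\,\mathrm d\tau. \tag{1}
$$

**Generation.** Given $(\theta,h)$ and a target covariate $z$, draw $V(0)\sim N(0,I_d)$ and solve

$$
\mathrm dV(\tau)=\big\{V(\tau)+2\theta(V(\tau),h_t(z),\overline\tau-\tau)\big\}\,\mathrm d\tau+\sqrt2\,\mathrm dW(\tau).
$$

The *early-stopped sampler* returns $V(\overline\tau-\underline\tau)$. The *full sampler* freezes the $\theta$ term at that time and continues to $V(\overline\tau)$. Tian and Shen use the first when $r\le1$ and the second when $r>1$.

Let $p^0_z$ be the true conditional law and $\hat p_z$ the law of the output. The generation error is

$$
\Delta(\theta,h)=
\begin{cases}
\mathrm E_{Z_t}\mathrm{TV}(p^0_{Z_t},\hat p_{Z_t})&\text{for the early-stopped sampler},\\[2pt]
\big\{\mathrm E_{Z_t}\mathrm{KL}(p^0_{Z_t}\,\|\,\hat p_{Z_t})\big\}^{1/2}&\text{for the full sampler}.
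\end{cases}
$$

By the inequalities of Jensen and Pinsker, the second quantity dominates both $\mathrm E_{Z_t}\mathrm{KL}^{1/2}$ and $\mathrm E_{Z_t}\mathrm{TV}$.

### 3.2 Conditional diffusion via transfer learning

**Smooth class.** For $r>0$, put $q=\lceil r\rceil-1$ and $\alpha=\min(r,1)$. Let $\|g\|_{(r)}$ be the sum of the sup-norms of the derivatives of $g$ of order at most $q$ and the $(r-q)$-Hölder seminorms of those of order $q$. For integer $r$, this asks slightly less than having bounded derivatives of order $r$.

**Assumption 4 (Target density; Assumption 5 of Tian and Shen).** There are constants $c,\underline f,B>0$ such that

$$
p_0(x\mid y)=e^{-c|x|^2/2}f(x,y),
$$

where $f\ge\underline f$ and $\|f\|_{(r)}\le B$ on $\mathbb R^d\times[0,1]^k$.

**Neural network.** The class $\Theta_t$ consists of the ReLU networks $\theta:\mathbb R^{D+1}\to\mathbb R^d$ of depth $\mathbb L$ and width at most $\mathbb W$, with at most $\mathbb S$ nonzero parameters, each of magnitude at most $\kappa$. They must also satisfy the output envelope

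$$
\sup_{x,y}\|\theta(x,y,\tau)\|_\infty\le \mathbb B(\tau):=\min\big\{c_0\sqrt{\log K}/\sigma_\tau,\ \mathbb B\big\},\qquad\tau>0. \tag{2}
$$

The sizes are those of Tian and Shen: $K\asymp n^{D/(D+2r)}$ and

$$
\begin{gathered}
\mathbb L=c_L\log^4K,\quad \mathbb W=c_WK\log^7K,\quad \mathbb S=c_SK\log^9K,\quad \log\kappa=c_E\log^4K,\\
\mathbb B=K^{c_B},\qquad \underline\tau=K^{-c_{\underline\tau}},\qquad\overline\tau=c_{\overline\tau}\log K .
\end{gathered} \tag{3}
$$

The constants $c_L,c_W,c_S,c_E$ may be any positive numbers, and $c_0$ is large in terms of the constants in Assumption 4. The others are sufficiently large in the following sense:

$$
c_B\ge3,\qquad c_{\overline\tau}\ge \frac rD,\qquad c_{\underline\tau}\ge\frac{2r}{\alpha D},\qquad c_{\underline\tau}\ge2c_B+\frac{2r}D. \tag{4}
$$

The last inequality is used only for the full sampler.

**Theorem 1 (Conditional diffusion via transfer learning).** *Suppose Assumptions 1–4 hold with any $r>0$, and use either sampler with the setting (2)–(4). There are constants $C_*,c_3>0$ with the following property. Let*

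$$
\varepsilon_t\ge C_*\,n^{-\frac r{D+2r}}\log^mn,\qquad m=\max\Big(\frac{19}2,\frac{r+1}2\Big).
$$

*Then, for all large $n$ and every $u\ge1$,*

$$
P\Big(\Delta(\hat\theta,\hat h)>u\big(\varepsilon_t+\sqrt{3c_1}\,\varepsilon_s\big)\Big)
\le\exp\Big(-\frac{c_3\,n(u\varepsilon_t)^2}{\log^2n}\Big)+\exp\big(-c_2n_s^{1-\xi}(u\varepsilon_s)^2\big). \tag{5}
$$

*Consequently,*

$$
\mathrm E_{\mathcal D_t,\mathcal D_s}\,\Delta(\hat\theta,\hat h)=O\big(n^{-\frac r{D+2r}}\log^mn+\varepsilon_s\big).
$$

**Comparison with Tian and Shen (2026).** Choosing the sampler as they do gives both conclusions of their Theorem 1. Since $n/\log^2n\ge n^{1-\xi}$ for large $n$, (5) also gives their non-asymptotic version, with the same constant $\sqrt{3c_1}$. The exponent $r/2+1$ improves to $(r+1)/2$, and the full sampler attains the KL rate for every $r>0$.

**The output envelope.** Their formal statement asserts the existence of a class with the sizes (3), and leaves the function $\mathbb B(\tau)\le\mathbb B$ unspecified. We take (2) and choose $c_{\underline\tau}$ after $c_B$. Their appendix works with the uncapped envelope $c_0\sqrt{\log K}/\sigma_\tau$. For that larger class our proof applies unchanged to the early-stopped sampler. It applies to the full sampler once the frozen vector is clipped to $[-\mathbb B,\mathbb B]^d$.

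We make no claim for the full sampler with neither a cap nor clipping. In that case a small excess risk does not imply a small generation error; see Remark 1.

**Network architecture.** Our approximating network is much smaller than (3) allows. One may take $\mathbb L\asymp\log^2K$, $\mathbb W\asymp K$, $\mathbb S\asymp K\log^2K$ and $\log\kappa\asymp\log K$, with large constants. The same proof then replaces $19/2$ by $7/2$.

## 4 Core proof strategy

From here on the hypotheses of Theorem 1 hold, $K$ is large, and

$$
\ell=\log K,\qquad \eta=K^{-r/D}.
$$

Thus $\eta^2\asymp K/n\asymp n^{-2r/(D+2r)}$. The letter $C$ denotes constants that depend only on the fixed constants above. The theorem follows from three bounds.

**Proposition 1 (Approximation error).** $\delta_t(h^0)\le C\eta^2\ell^{\,r+1}$.

**Proposition 2 (Estimation error).** *Fix $h\in\Theta_h$, and let $\hat\theta$ minimize the empirical target loss with this $h$. For every $v>0$, with probability at least $1-e^{-v}$,*

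$$
\rho_t^2(\hat\theta,h)\le3\delta_t(h)+C\,\frac{K\ell^{19}+v\ell^2}{n}.
$$

**Proposition 3 (Sampling error).** *For all $\theta\in\Theta_t$ and $h\in\Theta_h$, and for either sampler,*

$$
\Delta(\theta,h)\le\rho_t(\theta,h)+C\eta .
$$

Table 1 lists what each proposition replaces.

| Step | Tian and Shen (2026) | This paper |
|---|---|---|
| Approximation | Quoted theorem on diffused local polynomials | Jackson's theorem and the formula (12) |
| Estimation | Bracketing entropy integral, chaining inequality, slicing of the risk | One exponential moment and a union bound |
| Last interval | Continuity of the score in space and time, and an error bound at the single time $\underline\tau$ | A size bound on each drift |

*Table 1: The ingredients of the two proofs.*

## 5 Conclusion

The transfer bound for conditional diffusion rests on three elementary facts. Fourier modes diffuse in closed form, bounded squared losses obey an oracle inequality, and a bounded drift has little effect over a short interval. The source task enters only through one application of the transferability assumption.

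## Appendix A. Proofs

### A.1 Proofs for Section 4

We drop the subscript $\tau$ from $\mu$ and $\sigma$. By (3),

$$
\int_{\underline\tau}^{\overline\tau}\sigma^{-2}\,\mathrm d\tau=\frac12\log\frac{e^{2\overline\tau}-1}{e^{2\underline\tau}-1}\le C\ell. \tag{6}
$$

Define

$$
w=\mu^2+c\sigma^2,\qquad a=\mu/w,\qquad b=\sigma/\sqrt w,\qquad Tg(x,y)=\mathrm E\,g(ax+bG,y).
$$

The number $w$ lies between $1$ and $c$. Hence $a\le C$ and $b\asymp\sigma$. Completing the square in the Gaussian convolution gives the factorization used by Fu et al. (2024):

$$
p_\tau(x\mid y)=w^{-d/2}e^{-c|x|^2/(2w)}\,Tf(x,y),\qquad
\theta^0=-\frac{cx}{w}+\frac{\nabla Tf}{Tf}. \tag{7}
$$

All gradients are in $x$. In particular $p_\tau(x\mid y)\le Ce^{-c'|x|^2}$, where $c'=\min(1,c)/2$.

**Lemma 1 (Gaussian smoothing).** *For bounded measurable $g$ and $\tau>0$,*

$$
|Tg|+\sigma|\nabla Tg|\le C\,\{T(g^2)\}^{1/2}. \tag{8}
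$$

*Moreover,*

$$
|\theta^0(x,y,\tau)|\le C(|x|+\sigma^{\alpha-1}),\qquad \mathrm{TV}(p_0,p_\tau)\le C\tau^{\alpha/2}. \tag{9}
$$

*Proof.* Differentiating the Gaussian kernel gives $\nabla Tg=(a/b)\,\mathrm E[G\,g(ax+bG,y)]$. The Cauchy–Schwarz inequality yields (8).

For $g=f$, subtract $f(ax,y)$ inside the expectation, which is allowed because $\mathrm EG=0$. Since $f$ is $\alpha$-Hölder, $|\nabla Tf|\le Cb^{\alpha-1}$. With $Tf\ge\underline f$, this gives the first part of (9).

For the second part we may assume $\tau\le1$. Then $|w-1|+|a-1|+b^2\le C\tau$, so $|Tf-f|\le C\tau^{\alpha/2}(1+|x|)$. The factor multiplying $Tf$ in (7) has $w$-derivative bounded by $C(1+|x|^2)e^{-c'|x|^2}$. Therefore $|p_\tau-p_0|\le C\tau^{\alpha/2}(1+|x|^2)e^{-c'|x|^2}$, and we integrate in $x$. ∎

#### A.1.1 Proof of Proposition 1

Take $R=c_R\sqrt\ell$, with $c_R\ge1$ so large that

$$
P(|G|>R)+\sup_{\tau,y}\int_{|x|>R}|x|^2p_\tau(x\mid y)\,\mathrm dx\le C\eta^2. \tag{10}
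$$

Put $R'=R\sup_\tau(a+b)$, so that $R\le R'\le CR$. Below, $y\in[0,1]^k$ and $\tau\in[\underline\tau,\overline\tau]$ unless stated otherwise.

**Step 1: a trigonometric polynomial.** Extend $f$ to $\mathbb R^D$ by Fact 1. Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals one on $[-1,1]^D$ and vanishes outside $[-2,2]^D$. On $[-\pi,\pi]^D$, consider

$$
(v,y)\longmapsto\underline f+\chi(v,y)\{f(R'v,y)-\underline f\}.
$$

This function is constant near the boundary, so its periodic extension has $\|\cdot\|_{(r)}$-norm at most $CR^r$. It is bounded by $C$ everywhere, and it lies in $[\underline f,B]$ when $y\in[0,1]^k$.

Apply Fact 2 with degree $\lceil K^{1/D}\rceil$. The uniform error is at most $CR^r\eta$, which tends to zero. Substituting $v=x/R'$ gives a real function

$$
F(x,y)=\sum_{j=1}^J\gamma_j\,e^{i(\omega_j\cdot x+\nu_j\cdot y)},\qquad J\le CK,\quad|\gamma_j|\le C,\quad|\omega_j|+|\nu_j|\le CK .
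$$

Here the $\gamma_j$ are bounded because they are Fourier coefficients of a bounded function. By construction, $\underline f/2\le F\le2B$ for all $x$, and $|F-f|\le CR^r\eta$ for $|x|\le R'$.

**Step 2: its score.** Define $\tilde\theta=-cx/w+\nabla TF/TF$. If $|x|\le R$ and $|G|\le R$, then $|ax+bG|\le R'$. So (10) gives $T\big((F-f)^2\big)\le CR^{2r}\eta^2$ for $|x|\le R$. Applying (8) to $F-f$ and to $f$,

$$
|\tilde\theta-\theta^0|\le\frac{|\nabla T(F-f)|}{TF}+\frac{|\nabla Tf|\,|T(F-f)|}{Tf\cdot TF}\le\frac{CR^r\eta}{\sigma}
\qquad(|x|\le R). \tag{11}
$$

**Step 3: a network for this score.** The characteristic function of $G$ gives

$$
TF=\sum_j\gamma_je_j,\qquad \nabla TF=a\sum_j i\omega_j\gamma_je_j,\qquad
e_j=\exp\Big(i\omega_j\cdot ax+i\nu_j\cdot y-\tfrac12b^2|\omega_j|^2\Big). \tag{12}
$$

Also $\mu=e^{-\tau}$, $w=c+(1-c)\mu^2$, $a=\mu/w$ and $b^2=(1-\mu^2)/w$. Thus $\tilde\theta$ is computed from $(x,y,\tau)$ in a bounded number of stages. The computation uses $J+1$ exponentials, two reciprocals, $O(1)$ products, and affine maps with $O(K)$ coefficients in total. The two sums in (12) are real, so we keep only their real parts.

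For $|x|\le R$, all values and coefficients in this computation are at most $K^{O(1)}$ in modulus. Every exponent has nonpositive real part. The denominators $w$ and $TF$ lie in a fixed compact subset of $(0,\infty)$. Hence each operation is $K^{O(1)}$-Lipschitz within a fixed distance of its exact arguments.

Replace each nonlinear operation by the network of Lemma 2 with accuracy $K^{-A}$. By induction over the stages, the error is at most $K^{C-A}$, with $C$ independent of $A$. For a large constant $A$ we obtain a network $\Phi$ with $|\Phi-\tilde\theta|\le\eta$ for $|x|\le R$. It has depth $O(\ell^2)$, width $O(K)$, and $O(K\ell^2)$ nonzero parameters of size $K^{O(1)}$. Values are passed between layers by the identity $u=u_+-(-u)_+$.

**Step 4: the envelope.** By (8) and (12), $|\nabla TF|\le C\min(1/\sigma,K^2)$. Since $c_0$ is large and $c_B\ge3$, it follows that $|\tilde\theta|\le\mathbb B(\tau)/3$ for $|x|\le R$.

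Let $\beta$ interpolate $\mathbb B(\tau)/2$ linearly at the points $2^j\underline\tau$, $j\ge0$, up to the first one beyond $\overline\tau$, and be constant on either side. It is a ReLU network with $O(\ell)$ units and parameters of size $K^{O(1)}$. The function $\mathbb B(\tau)$ is nonincreasing, and $\mathbb B(2\tau)\ge\mathbb B(\tau)/\sqrt2$ because $\sigma_{2\tau}^2\le2\sigma_\tau^2$. Hence $\mathbb B(\tau)/3\le\beta(\tau)\le\mathbb B(\tau)$ between the first and last points. The upper bound persists for all $\tau>0$, since $\sigma_{\overline\tau}\ge1/2$.

Let $\theta^*$ be $\Phi$ with each coordinate clipped to $[-\beta,\beta]$ by the map

$$
u\longmapsto(u+\beta)_+-(u-\beta)_+-\beta .
$$

After padding with identity layers, $\theta^*\in\Theta_t$.

For $|x|\le R$, clipping does not increase the distance to $\tilde\theta$, so (11) gives $|\theta^*-\theta^0|\le CR^r\eta/\sigma$. For $|x|>R$, (2) and (9) give $|\theta^*-\theta^0|\le C|x|/\sigma$. By (1), (10) and (6),

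$$
\rho_t^2(\theta^*,h^0)\le CR^{2r}\eta^2\int_{\underline\tau}^{\overline\tau}\sigma^{-2}\,\mathrm d\tau\le C\eta^2\ell^{\,r+1}.\qquad∎
$$

#### A.1.2 Proof of Proposition 2

We use the classical finite-class argument for bounded squared losses (Barron, 1991). Write $l_\theta=l_t(\cdot\,;\theta,h)$ and $\rho(\theta)=\rho_t(\theta,h)$, and let $P_n$ denote the target sample average.

For fixed $(x,z)$, regard $\theta(\mu x+\sigma G,h_t(z),\tau)$ as a function of $(\tau,G)$. Let $\|\cdot\|_{x,z}$ be the $L^2$ norm of such functions over $[\underline\tau,\overline\tau]$ and the law of $G$. By (2) and (6), $l_\theta(x,z)=\|\theta+G/\sigma\|_{x,z}^2\le M$, where $M=C\ell^2$. The triangle inequality then gives

$$
|l_\theta(x,z)-l_{\theta'}(x,z)|\le2\sqrt M\,\|\theta-\theta'\|_{x,z}. \tag{13}
$$

**Step 1: a finite net.** Pad all hidden layers to width $\mathbb W$ with zeros. One layer multiplies $1+\|\cdot\|_\infty$, and the size of any perturbation, by at most $\mathbb W\kappa$. Changing one layer at a time, we see that moving all parameters by at most $2\epsilon$ moves the output at an input $\mathbf x$ by at most

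$$
2\epsilon\,\mathbb L(\mathbb W\kappa)^{\mathbb L}(1+\|\mathbf x\|_\infty).
$$

Group the networks in $\Theta_t$ by rounding their parameters toward zero to multiples of $\epsilon$. Let $\mathcal N$ contain one member of each group, so that $|\mathcal N|\le(C\,\mathbb L\mathbb W^2\kappa/\epsilon)^{\mathbb S}$. Take $\log(1/\epsilon)=C\,\mathbb L\log(\mathbb W\kappa)$ with $C$ large. Then

$$
\log|\mathcal N|\le C\,\mathbb S\mathbb L\log(\mathbb W\kappa)\le CK\ell^{17}.
$$

By (13), every $\theta\in\Theta_t$ has a representative $\theta'\in\mathcal N$ with

$$
|l_\theta(x,z)-l_{\theta'}(x,z)|\le(1+|x|)/n\qquad\text{for all }(x,z). \tag{14}
$$

**Step 2: a union bound.** Choose $\bar\theta\in\Theta_t$ with $\rho^2(\bar\theta)\le\delta_t(h)+1/n$, and put $U_\theta=l_\theta-l_{\bar\theta}$. Then $|U_\theta|\le M$. By (1) and (13),

$$
\mathrm EU_\theta=\rho^2(\theta)-\rho^2(\bar\theta),\qquad
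\mathrm EU_\theta^2\le8M\{\rho^2(\theta)+\rho^2(\bar\theta)\}.
$$

Take $\lambda=1/(16M)$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$,

$$
\mathrm E\,e^{-\lambda U_\theta}\le\exp\Big(-\frac\lambda2\{\rho^2(\theta)-3\rho^2(\bar\theta)\}\Big).
$$

Multiply over the $n$ observations, and apply Markov's inequality and a union bound. With probability at least $1-e^{-v}/2$,

$$
\rho^2(\theta)\le3\rho^2(\bar\theta)+2P_nU_\theta+\frac{32M\{v+\log(2|\mathcal N|)\}}n
\qquad\text{for all }\theta\in\mathcal N. \tag{15}
$$

Jensen's inequality gives $\mathrm E\exp(P_n|X_t|)\le\mathrm E\,e^{|X_t|}\le C$. Hence $P_n|X_t|\le C+v$ with probability at least $1-e^{-v}/2$.

On both events, apply (15) to the representative $\theta'$ of $\hat\theta$. Since $P_nU_{\hat\theta}\le0$, (14) gives $P_nU_{\theta'}\le(C+v)/n$. It also gives $\rho^2(\hat\theta)\le\rho^2(\theta')+C/n$. The proposition follows. ∎

#### A.1.3 Proof of Proposition 3

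We compare path laws, following Chen et al. (2023). Fix $z$ and condition on $Z_t=z$. Let $\rho_z^2$ be the integral (1) under this conditioning, so that $\mathrm E\rho_{Z_t}^2=\rho_t^2(\theta,h)$.

For $0\le\epsilon\le\underline\tau$, let $q_\epsilon$ be the law of $V(\overline\tau-\epsilon)$ under the full sampler. When $\epsilon>0$, (2) and (9) show that the sampler and the true reverse process have drifts of linear growth on $[0,\overline\tau-\epsilon]$. Facts 3 and 4 and the data-processing inequality give

$$
\mathrm{KL}(p_\epsilon\|q_\epsilon)\le\mathrm{KL}\big(p_{\overline\tau}\|N(0,I_d)\big)+\rho_z^2
+2\int_\epsilon^{\underline\tau}\Big\{\mathrm E|\theta^0(X(\tau),h_t^0(z),\tau)|^2+d\,\mathbb B^2\Big\}\mathrm d\tau. \tag{16}
$$

By convexity of KL and (4), the first term is at most

$$
\tfrac12\big\{\mu_{\overline\tau}^2\,\mathrm E|X_t|^2+d(\sigma_{\overline\tau}^2-1-\log\sigma_{\overline\tau}^2)\big\}\le Ce^{-2\overline\tau}\le C\eta^2 .
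$$

For the early-stopped sampler, take $\epsilon=\underline\tau$, so that the last term vanishes. Pinsker's inequality, (9) and (4) give

$$
\mathrm{TV}(p_0,q_{\underline\tau})\le C\underline\tau^{\alpha/2}+\rho_z+C\eta\le\rho_z+C\eta .
$$

For the full sampler, (9) and (4) bound the last term of (16) by

$$
C\int_0^{\underline\tau}(\tau^{\alpha-1}+\mathbb B^2)\,\mathrm d\tau\le C(\underline\tau^\alpha+\underline\tau\,\mathbb B^2)\le C\eta^2 .
$$

Both processes have continuous paths, and KL is jointly lower semicontinuous under weak convergence. Letting $\epsilon\downarrow0$ gives $\mathrm{KL}(p_0\|q_0)\le\rho_z^2+C\eta^2$. In both cases, averaging over $z$ finishes the proof. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** By Assumption 3, $\rho_s(\hat\theta_s,\hat h)<u\varepsilon_s$ except with probability at most $\exp(-c_2n_s^{1-\xi}(u\varepsilon_s)^2)$. On this event, both $\delta_s(\hat h)$ and $\delta_s(h^0)$ lie in $[0,u^2\varepsilon_s^2]$. Assumption 2 and Proposition 1 then give

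$$
\delta_t(\hat h)\le C\eta^2\ell^{\,r+1}+c_1u^2\varepsilon_s^2 .
$$

By Assumption 1, Proposition 2 applies conditionally on $\mathcal D_s$, with $h=\hat h$. Take $v=c_3n(u\varepsilon_t)^2/\log^2n$ and use Proposition 3. Outside a further event of probability at most $e^{-v}$,

$$
\Delta(\hat\theta,\hat h)\le\sqrt{3c_1}\,u\varepsilon_s+Cn^{-\frac r{D+2r}}\log^mn+C\sqrt{c_3}\,u\varepsilon_t .
$$

For $C_*$ large and $c_3$ small, the last two terms sum to at most $u\varepsilon_t$. This proves (5).

Each exponent in (5) is $-u^2$ times a sequence tending to infinity. Integrating over $u\ge1$, with the smallest admissible $\varepsilon_t$, gives the bound in expectation. ∎

**Remark 1 (The role of the cap).** This example is not used in the proof. It shows that Proposition 3 fails for the full sampler under the uncapped envelope.

Let $d=1$ and $p_0=N(0,1)$, so that $\theta^0=-x$. By Lemma 2, a small network approximates $\sin(x/\sqrt{\underline\tau})/(2\sqrt{\underline\tau})$ within $1$ for $|x|\le R$. Clip it at the level

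$$
\underline\tau^{-1/2}\big\{1-\eta^{-2}(\tau/\underline\tau-1)_+\big\}_+ ,
$$

and add $-x$ clipped to $[-R,R]$. The resulting network obeys the uncapped envelope. The oscillation lasts for a time $\eta^2\underline\tau$, so the excess risk is $O(\eta^2\ell)$.

By (16), the state $Y=V(\overline\tau-\underline\tau)$ converges to $N(0,1)$ in total variation. Hence $U=Y/\sqrt{\underline\tau}$ becomes uniform modulo $2\pi$. Solving the equation on the last interval gives

$$
V(\overline\tau)/\sqrt{\underline\tau}=U+\sin U+\sqrt2\,G+o_P(1).
$$

Therefore, with $J_1$ the Bessel function,

$$
\mathrm E\cos\big(V(\overline\tau)/\sqrt{\underline\tau}\big)\longrightarrow\frac{e^{-1}}{2\pi}\int_0^{2\pi}\cos(u+\sin u)\,\mathrm du=-e^{-1}J_1(1)\ne0 .
$$

Under $p_0$ the corresponding limit is zero, so the TV error does not vanish. The example concerns the passage from excess risk to generation error. It does not assert that the exact empirical minimizer behaves this way.

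### A.3 Auxiliary results

The next lemma is standard, and we include its proof. The squaring network is due to Yarotsky (2017). Networks for exponentials and reciprocals also appear in Oko et al. (2023). Complex numbers are represented as pairs of reals.

**Lemma 2 (Elementary operations).** *Fix $A\ge1$ and $\lambda\in(0,1)$. Each map below is approximated uniformly within $K^{-A}$ by a ReLU network of width $O(1)$ and depth $O(\log^2K)$, with parameters of size $K^{O(1)}$:*

1. *$(u,v)\mapsto uv$, for $|u|,|v|\le K^A$;*
2. *$\zeta\mapsto e^\zeta$, for complex $\zeta$ with $|\zeta|\le K^A$ and $\operatorname{Re}\zeta\le1$;*
3. *$v\mapsto1/v$, for $\lambda\le v\le1/\lambda$.*

*Proof.* The tent map $\psi(u)=2u_+-4(u-\frac12)_+$ sends $[0,1]$ to itself and satisfies

$$
u(1-u)=\tfrac14\psi(u)+\tfrac14\psi(u)\{1-\psi(u)\}.
$$

Iterating this identity $N$ times gives $\big|u^2-u+\sum_{j=1}^N4^{-j}\psi^{\circ j}(u)\big|\le4^{-N}$ on $[0,1]$. Now use $|u|=u_++(-u)_+$, rescaling, and $4uv=(u+v)^2-(u-v)^2$. For any fixed $A'$, this computes real, and hence complex, products within $K^{-A'}$ with bounded width and depth $O(\log K)$. This proves part 1.

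For parts 2 and 3, take $N=\lceil C\log K\rceil$ with $C$ large.

For part 2, start from $1+2^{-N}\zeta$ and square $N$ times. Once $2^N\ge|\zeta|^2$, the starting value and $\exp(2^{-N}\zeta)$ both have modulus at most $\exp(2^{1-N})$. They differ by at most $4^{-N}|\zeta|^2$. So all iterates have modulus at most $e^2$, and the last is within $e^22^{-N}|\zeta|^2\le K^{-A}/2$ of $e^\zeta$.

For part 3, start from $u=0$ and apply $u\mapsto\lambda+(1-\lambda v)u$ a total of $N$ times. The iterates lie in $[0,1/\lambda]$, and the last is within $(1-\lambda^2)^N/\lambda\le K^{-A}/2$ of $1/v$.

In both cases the exact iterates are bounded. Each step therefore multiplies an error of size at most one by at most a constant $C'\ge2$. Using products of accuracy $K^{-A'}$ adds a total error of at most $(C')^NK^{-A'}$, which is below $K^{-A}/2$ for $A'$ large. The $N$ products have total depth $O(\log^2K)$. ∎

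The following are the classical results used above.

**Fact 1 (Whitney extension; Stein, 1970, Chapter VI).** A function $g$ on $\mathbb R^d\times[0,1]^k$ with $\|g\|_{(r)}<\infty$ has an extension to $\mathbb R^D$ of norm at most $C_{r,D}\|g\|_{(r)}$.

**Fact 2 (Jackson's theorem; Timan, 1963, Chapter V).** Let $g:\mathbb R^D\to\mathbb R$ be $2\pi$-periodic in each variable, and let $N\ge1$. Some real trigonometric polynomial of degree at most $N$ in each variable is uniformly within $C_{r,D}\|g\|_{(r)}N^{-r}$ of $g$.

**Fact 3 (Time reversal; Haussmann and Pardoux, 1986).** For $\epsilon>0$, the reversed process $Y(\tau)=X(\overline\tau-\tau)$ is a weak solution on $[0,\overline\tau-\epsilon]$ of

$$
\mathrm dY=\{Y+2\nabla\log p_{\overline\tau-\tau}(Y)\}\,\mathrm d\tau+\sqrt2\,\mathrm dW .
$$

**Fact 4 (Girsanov's formula; Karatzas and Shreve, 1991, Sections 3.5 and 5.3).** Let $P$ and $Q$ be the path laws on a bounded interval of $\mathrm dY=g_\tau(Y)\,\mathrm d\tau+\sqrt2\,\mathrm dW$ and $\mathrm dY=\tilde g_\tau(Y)\,\mathrm d\tau+\sqrt2\,\mathrm dW$, with initial laws $P_0$ and $Q_0$. Suppose both drifts are progressively measurable and bounded by $C(1+\sup_{\tau'\le\tau}|Y(\tau')|)$. Then

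$$
\mathrm{KL}(P\|Q)=\mathrm{KL}(P_0\|Q_0)+\frac14\,\mathrm E_P\int|g_\tau(Y)-\tilde g_\tau(Y)|^2\,\mathrm d\tau .
$$

## References

Barron, A. R. (1991). Complexity regularization with application to artificial neural networks. In *Nonparametric Functional Estimation and Related Topics*, 561–576. Kluwer.

Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. R. (2023). Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. *ICLR*.

Cheng, Z., Xie, T., Zhang, S. and Zhang, C. (2025). Provable sample-efficient transfer learning conditional diffusion models via representation learning. arXiv:2502.04491.

Fu, H., Yang, Z., Wang, M. and Chen, M. (2024). Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968.

Gao, Y. and Jiao, Y. (2026). Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145.

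Haussmann, U. G. and Pardoux, E. (1986). Time reversal of diffusions. *Annals of Probability* 14, 1188–1205.

Holk, A., Strauch, C. and Trottner, L. (2024). Statistical guarantees for denoising reflected diffusion models. arXiv:2411.01563.

Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer.

Miyatake, B. (2026). Approximation families and the statistical efficiency of denoising score matching. arXiv:2610.36205.

Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*. arXiv:2303.01861.

Stein, E. M. (1970). *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

Stéphanovitch, A., Aamari, E. and Levrard, C. (2025). Generalization bounds for score-based generative models: a synthetic proof. arXiv:2507.04794.

Tian, X. and Shen, X. (2026). Enhancing accuracy in generative models via knowledge transfer. *Journal of Machine Learning Research* 27(79), 1–58. arXiv:2405.16837. Numbering follows the arXiv version.

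Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable*. Pergamon.

Vincent, P. (2011). A connection between score matching and denoising autoencoders. *Neural Computation* 23, 1661–1674.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.

Zhu, Q. (2026). Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851.
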